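# What Barzilai-Borwein Step-Sizes Disclose over Unbalanced Directed Networks: An Exact Identification Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADBB is a gradient-tracking method for unbalanced directed networks in which each agent computes a Barzilai-Borwein (BB) step-size from its own cost and never transmits it. This paper asks what the common trajectory discloses about the individual costs when consensus is exact and no individual message is seen. With prescribed step-sizes, the trajectory depends on the local Hessians only through their sum. With either BB rule and $m\ge2$ generic quadratic costs in dimension $n\ge3$, the first $(m-1)n(n+1)/2+1$ BB iterations of a single run determine every local Hessian. One iteration fewer fails on an open set of instances. If the Perron weights of the network are distinct, the owner of each Hessian is determined too. An explicit reconstruction algorithm is given, and the disclosure is shown to persist under inexact consensus.

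**Keywords:** Multi-agent systems; distributed optimization; BB method; privacy; identifiability.

## 1. Introduction

In distributed optimization, $m$ agents solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x)\tag{1}$$

while each cost $f_i$ stays with its owner. Confidentiality is a common reason for this arrangement. In least-squares regression, for example, the Hessian of $f_i$ is the Gram matrix of the features held by agent $i$.

### 1.1. Literature Review

The BB method [1] converges on strongly convex quadratics [2], and its sharp worst-case asymptotic rate is known [3]. Gao et al. [4] combined local BB step-sizes with gradient tracking and multi-consensus inner loops. Hu et al. [5] carried this design to unbalanced directed networks, using the row-stochastic technique of [6]. They describe their method, ADBB, as not leaking private information, but their theorems concern only convergence.

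Known attacks on distributed methods fall into two groups. The first reads individual messages. These reveal local gradients in gradient tracking [7, 8], and even the data of distant agents in decentralized gradient descent [9]. In federated least squares, $n+1$ exchanges with one client reveal its local minimizer [10]. Secure aggregation [11], which releases only network-wide sums, removes the input of such attacks.

The second group works from the sums. It uses varying participation [12] or a server that departs from the protocol [13]. The closest work, by Marchand et al. [14], needs neither. From the aggregated models of a neural network with a fully connected ReLU first layer, it recovers part of the samples and groups them by client, up to a permutation of the clients. It does not guarantee complete recovery or determine how many rounds are needed.

Sharp measurement counts are known in system identification [15] and algebraic compressed sensing [16]. They require experiments or measurements that are chosen generically, independently of the unknown.

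### 1.2. Motivations

The inner loops of ADBB make it approximate an ideal aggregator. Its step-sizes, however, are nonlinear functions of the private costs, and they are averaged with unequal weights. This raises a question:

*If consensus were exact and all messages hidden, what would the trajectory of ADBB still disclose, and after how many iterations?*

Once the sum of the Hessians is known, each iteration supplies one new scalar. The direction in which that scalar is measured is generated by the unknown costs themselves, so the counts in [15, 16] do not apply.

### 1.3. Contributions

Let $D=(m-1)n(n+1)/2$.

(1) For generic quadratic costs, $D+1$ iterations determine all local Hessians, and this number is optimal for every unbalanced network and both BB rules (Theorem 1). The observer is passive, sees one run, and all agents take part in every iteration.

(2) The disclosure is characterized completely. Hessians can be confused only between agents of equal Perron weight, and exactly two weighted sums of the linear terms are revealed.

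(3) A longer trajectory allows reconstruction by linear algebra and one polynomial factorization (Theorem 2). This also covers agents that hold a single sample.

(4) With $H$ consensus rounds and mixing rate $\sigma$, any agent can recover all Hessians from its own iterates with error $O(\sigma^H)$ (Theorem 3).

### 1.4. Organization

Section 2 gives the assumptions, and Section 3 develops the reconstruction. Section 4 contains the proofs. Section 5 works through two examples, and Section 6 concludes.

### 1.5. Basic Notations

| Symbol | Definition |
|---|---|
| $q$, $D$ | $n(n+1)/2$ and $(m-1)q$ |
| $\mathcal P$ | the $m$-tuples of positive definite $n\times n$ matrices |
| $\pi$ | the left Perron vector of the weight matrix, with $\sum_i\pi_i=1$ |
| $\mathfrak S_\pi$ | the permutations $\tau$ with $\pi_{\tau(i)}=\pi_i$ for all $i$ |
| $\mathcal E$ | the $m$-tuples $E$ of symmetric matrices with $\sum_i\pi_iE_i=0$; $\dim\mathcal E=D$ |
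| $\dot G[E]$ | the derivative of $G$ with respect to its matrix parameters in the direction $E$ |

**Table 1.** Basic notations.

A *form* is a homogeneous polynomial. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

## 2. Preliminaries

### 2.1. Communication Network Model

**Assumption 1.** The network has $m\ge2$ agents and is strongly connected. Its weight matrix $A$ is row-stochastic with positive diagonal. The network is unbalanced, that is, the $\pi_i$ are not all equal.

By the Perron-Frobenius theorem, $\pi>0$ and $\|A^H-1_m\pi^\top\|_2=O(\sigma^H)$ for some $\sigma\in(0,1)$.

### 2.2. Problem Reformulation

**Assumption 2.** The agents start from a common public point $x_0$ with fixed step-sizes $\alpha_0^i>0$. The numbers $w_i=\pi_i\alpha_0^i$ are not all equal.

**Assumption 3.** The dimension is $n\ge3$ and, up to constants,

$$f_i(x)=\tfrac12(x-x_0)^\top Q_i(x-x_0)+h_i^\top(x-x_0),\qquad Q_i\succ0.$$

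The pair $(Q,h)$ is called an *instance*. Assumptions 1-3 are in force throughout. On an unbalanced network, equal initial step-sizes satisfy Assumption 2. Convergence of ADBB is never needed.

**Remark 1.** The following standard facts are used [17, 18].

- Sets defined by polynomial inequalities and real quantifiers are semialgebraic. Such a set is null if and only if it has less than full dimension, and then it lies in the zero set of a nonzero polynomial. If it is discrete, it is finite.
- Projection does not raise the dimension of a semialgebraic set. That dimension is at most the dimension of the projection plus the largest dimension of a fibre.
- Two coprime polynomials in $n$ variables have a common zero set of dimension at most $n-2$. Any two curves in $\mathbb{CP}^2$ meet. A complex rational function has finitely many critical values. Projection along a projective space preserves Zariski-closed sets.

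## 3. Development of the Reconstruction

### 3.1. The Barzilai-Borwein Step-Sizes

Fix $p=0$ for the long BB rule or $p=1$ for the short rule. For $C\succ0$ put

$$\varphi_C(s)=\frac{s^\top C^ps}{s^\top C^{p+1}s},\qquad\text{so that }\varphi_{cC}=\varphi_C/c .$$

For $k\ge1$, the step-sizes of [5] are $\alpha_k^i=\frac1m\varphi_{Q_i}(x_k^i-x_{k-1}^i)$. With $W=A^H$ and $z_0^i=h_i$, ADBB reads

$$\begin{aligned}
x_{k+1}^i&=\sum_jW_{ij}\big(x_k^j-\alpha_k^jz_k^j\big),\\
z_{k+1}^i&=\sum_jW_{ij}\Big(z_k^j+\frac{\nabla f_j(x_{k+1}^j)}{[W^{k+1}]_{jj}}-\frac{\nabla f_j(x_k^j)}{[W^k]_{jj}}\Big).
\end{aligned}\tag{2}$$

The auxiliary variable $y_k^i$ of [5] is row $i$ of $W^k$. Every agent therefore learns $\pi$, and $\pi$ is treated as known.

### 3.2. ADBB under Exact Consensus

Exact consensus means $W=1_m\pi^\top$. Write $S=\sum_iQ_i$. For $k\ge1$, all agents then hold the same $x_k$ and $z_k$, and (2) becomes

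$$z_k=\sum_i\nabla f_i(x_k),\qquad x_{k+1}=x_k-\beta_kz_k,\qquad \beta_k=\sum_i\pi_i\alpha_k^i.\tag{3}$$

The *record* of $K$ BB iterations is $\mathcal R_K=(x_k,z_k)_{k=1}^{K+1}$. It is all that the observer sees.

Rescale the Hessians by $B_i=mQ_i/\pi_i$, so that $S=S(B)=\frac1m\sum_i\pi_iB_i$. Define

$$\begin{gathered}
N_i(s)=s^\top B_i^ps,\qquad M_i(s)=s^\top B_i^{p+1}s,\\
\Phi_B=\sum_i\frac{N_i}{M_i}=\frac PR,\qquad R=\prod_iM_i,\qquad P=\sum_iN_i\prod_{j\ne i}M_j .
\end{gathered}$$

Put $u_1=x_1-x_0$ and $u_{k+1}=z_k$ for $k\geq1$. Since $\Phi_B$ is homogeneous of degree zero,

$$u_1=-\sum_iw_ih_i,\qquad u_2=\sum_ih_i+Su_1,\tag{4}$$

$$\beta_k=\Phi_B(u_k),\qquad u_{k+2}=(I-\beta_kS)u_{k+1}\qquad(k\ge1).\tag{5}$$

By Assumption 2, the linear map $h\mapsto(u_1,u_2)$ is onto for every $B$. A property generic in $(B,u_1,u_2)$ is therefore generic in the instance.

**Remark 2.** If the step-sizes are prescribed in advance, (3) and (4) show that every record is a function of $S$, $\sum_ih_i$ and $\sum_iw_ih_i$. Any further disclosure is caused by the local BB rule.

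### 3.3. The Reconstruction Algorithm

Let $d=\binom{n+2m-1}{2m}$, the dimension of the space of forms of degree $2m$.

> **Algorithm 1.** Reconstruction from $\mathcal R_{2d}$.
>
> 1. Read $\beta_k$ from $x_{k+1}-x_k=-\beta_kz_k$. Solve $z_{k+1}-z_k=S(x_{k+1}-x_k)$, $k\le n$, for $S$.
> 2. Find forms $(\tilde P,\tilde R)\ne0$ of degree $2m$ with $\tilde P(z_k)=\beta_{k+1}\tilde R(z_k)$ for $1\le k\le2d-1$.
> 3. Factor $\tilde R$, up to a constant, as $\prod_is^\top C_i^{p+1}s$ with $C_i\succ0$.
> 4. Solve the linear identity $\tilde P/\tilde R=\sum_it_i\varphi_{C_i}$ and put $\hat B_i=C_i/t_i$.
> 5. Order the $\hat B_i$ so that $\sum_i\pi_i\hat B_i=mS$. Return $\hat Q_i=\pi_i\hat B_i/m$.

**Remark 3.** Step 5 is where imbalance names the owners. Its answer is unique up to $\mathfrak S_\pi$ provided that

$$\sum_i\pi_iB_{\tau(i)}\ne\sum_i\pi_iB_i\qquad\text{for every permutation }\tau\notin\mathfrak S_\pi .\tag{6}$$

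Condition (6) is generic, since it excludes finitely many proper linear subspaces. If the $\hat B_i$ are linearly independent, Step 5 is a linear system for their weights.

## 4. Identifiability Analysis

A tuple of positive definite matrices is *separated* if no two of its members are proportional and none is a multiple of $I$.

A tuple $B\in\mathcal P$ is *non-resonant* if $S(B)$ has an orthonormal eigenbasis $e_1,\dots,e_n$, with eigenvalues $\lambda_a$, such that the numbers

$$\rho_a=1-\lambda_a\Phi_B(e_1)$$

are nonzero and $\rho_2/\rho_1,\dots,\rho_n/\rho_1$ are multiplicatively independent. In particular, the $\lambda_a$ are then distinct.

Finally, define

$$\begin{aligned}
\Gamma_K(B,u_1,u_2)&=(S,u_1,u_2,\beta_1,\dots,\beta_K),\\
\Psi(B,\beta_1,u_2)&=(S,\beta_1,u_2,\beta_2,\dots,\beta_{D+1}).
\end{aligned}$$

In $\Psi$, the number $\beta_1$ is a free variable and the later terms follow (5). Each of $\Gamma_D$ and $\Psi$ maps between spaces of equal dimension.

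The value of $\Gamma_K$ determines $\mathcal R_K$. Conversely, if $z_1,\dots,z_K$ are nonzero and span $\mathbb R^n$, then $\mathcal R_K$ determines $\Gamma_K$, as in Step 1 of Algorithm 1.

### 4.1. Auxiliary Relations

**Lemma 1.** *Let $B$ be a separated tuple of any length.*

(a) *$P$ and $R$ are coprime. In particular, $\Phi_B$ is not constant.*

(b) *If $\dot\Phi_B[E]\equiv0$ for a tuple $E$ of symmetric matrices, then $E=0$. In particular, the $\varphi_{B_i}$ are linearly independent.*

(c) *If $B'$ is a positive definite tuple of the same length and $\Phi_{B'}\equiv\Phi_B$, then $B'$ is a permutation of $B$.*

*Proof.* Each $M_i$ has rank $n\ge3$ and is therefore irreducible. By separation, the $M_i$ are pairwise non-proportional and $M_i\nmid N_i$. This gives (a).

The matrix of $\dot M_i[E]$ is $E_i$ or $B_iE_i+E_iB_i$. In both cases it depends injectively on $E_i$, so

$$M_i\mid\dot M_i[E]\iff E_i\in\mathbb RB_i.\tag{7}$$

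If $\sum_i(\dot N_iM_i-N_i\dot M_i)/M_i^2\equiv0$, then $M_i^2$ divides the $i$-th numerator. Hence $M_i\mid\dot M_i$, and $E_i=a_iB_i$. That numerator now equals $-a_iN_iM_i$, so $a_i=0$. Since $E_i=a_iB_i$ gives $\dot\Phi_B[E]=-\sum_ia_i\varphi_{B_i}$, linear independence follows.

For (c), part (a) shows that $R$ divides the denominator $R'$ of $\Phi_{B'}$, which has the same degree. Factorizations and positive definite square roots are unique, so $B_i'=t_iB_i$ after reordering. Then $\sum_i(1-1/t_i)\varphi_{B_i}\equiv0$, and (b) gives $t_i=1$. ∎

**Lemma 2.** *Let $c_i>0$ satisfy $\theta:=\frac1m(\sum_i\pi_ic_i)(\sum_i1/c_i)\ne1$. There is a non-resonant tuple $(c_1C,c_2C,B_3,\dots,B_m)$ with $(C,B_3,\dots,B_m)$ separated. There is also a separated non-resonant tuple.*

*Proof.* Such $c_i$ exist, since $\theta\to\infty$ as $c_1\to\infty$. Start with $B_i=c_iC$, where $C\succ0$ has simple spectrum. Then $\rho_1=1-\theta\ne0$, and $\rho_1\neq0$ persists for nearby tuples. Choose a nearby tuple of the required shape with the required separation, and let $e_a$ be the eigenvectors of its $S$.

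Add $c_i\sum_{a\ge2}t_ae_ae_a^\top$ to each $B_i$. For small $t$, this preserves the shape and the separation. It leaves every $B_ie_1$ unchanged, hence also $\lambda_1$ and $\Phi_B(e_1)$, and it moves $\lambda_2,\dots,\lambda_n$ freely. Almost every small $t$ avoids the countably many multiplicative relations. ∎

The next lemma shows that consecutive directions of one trajectory interpolate as well as independent generic points. The last step of its proof is the classical Casoratian argument [19].

**Lemma 3.** *Fix a non-resonant $B$ with $\Phi_B$ non-constant. Let $G_1,\dots,G_r$ be linearly independent real forms of the same degree $g$. Then $\det[G_l(u_{k+1})]_{k,l=1}^r$ is a nonzero rational function of $(\beta_1,u_2)$, and $\det[G_l(u_k)]_{k,l=1}^r$ is a nonzero rational function of $(u_1,u_2)$.*

*Proof.* Let $T(\beta,v)=(\Phi_B(v),(I-\beta S)v)$. At $\beta=0$, its Jacobian determinant is $\nabla\Phi_B(v)^\top Sv$. If this vanished identically, $\Phi_B$ would be constant along each curve $e^{tS}v$. For almost every $v$, the direction of that curve tends to the top eigendirection of $S$, so $\Phi_B$ would be constant.

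The image of $T$ therefore has interior points. Substitution of $T$ is then a well-defined endomorphism $T^*$ of the field $\mathbb F=\mathbb R(\beta,v)$. Put $v_j=(T^*)^jv$. When $(\beta,v)=(\beta_1,u_2)$, we have $v_j=u_{j+2}$.

We claim that no nonzero form of degree $g$ with coefficients in $\mathbb F$ vanishes at all $v_j$. Work in the eigenbasis. Set $\Lambda=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$, $v=\Lambda1_n$ and $\beta=\Phi_B(e_1)$. Since $\rho_1\ne0$, induction on $j$ gives, as $\epsilon\to0$,

$$(T^*)^j\beta\to\Phi_B(e_1),\qquad \Lambda^{-1}v_j\to(\rho_1^j,\dots,\rho_n^j).$$

Consider the square matrix $[v_j^\gamma]$, with columns indexed by the monomials of degree $g$ and rows $j=0,1,\dots$. After its columns are rescaled, it tends to the Vandermonde matrix with nodes $\rho^\gamma$. These nodes are distinct by non-resonance. The matrix is thus invertible over $\mathbb F$, which proves the claim.

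Now let $a_j=(G_l(v_j))_l\in\mathbb F^r$, so that $a_{j+1}=T^*a_j$. If the first determinant is zero, some $a_t$ with $t<r$ lies in the $\mathbb F$-span of $a_0,\dots,a_{t-1}$. Applying $T^*$ repeatedly puts every $a_j$ in that proper subspace. Hence, for some $c\in\mathbb F^r\setminus\{0\}$, the form $\sum_lc_lG_l$ vanishes at all $v_j$. This form is nonzero, because linear independence survives extension of scalars. That contradicts the claim.

For the second determinant, substitute $(u_1,u_2)=(v_0,v_1)$. Then (5) gives $u_k=v_{k-1}$ for all $k$, and the first case applies. ∎

Fix a basis $E^{(1)},\dots,E^{(D)}$ of $\mathcal E$ and put

$$\Delta_j=\det\big[\dot\Phi_B[E^{(l)}](u_{k+j})\big]_{k,l=1}^D,\qquad j=0,1 .$$

**Lemma 4.** *None of the rational functions $\Delta_0$, $\Delta_1$, $\det[u_2,\dots,u_{n+1}]$ and $\|u_k\|^2$ vanishes identically. The map $\Gamma_D$ is a local diffeomorphism where $\Delta_0\ne0$, and $\Psi$ is one where $\Delta_1\ne0$.*

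*Proof.* Take a separated non-resonant $B$. By Lemma 1(b), the forms $R^2\dot\Phi_B[E^{(l)}]$ are linearly independent. Apply Lemma 3 to them and to the coordinate functions. The $v_j$ are nonzero because $T^*$ is injective. This proves the first assertion.

Suppose that the differential of $\Gamma_D$ annihilates a tangent vector with matrix part $E$. Then $E\in\mathcal E$, and the variations of $u_1,u_2,\beta_1,\dots,\beta_D$ vanish. By (5), so do those of $u_3,\dots,u_D$. Differentiating $\beta_k=\Phi_B(u_k)$ gives $\dot\Phi_B[E](u_k)=0$ for $k\le D$. If $\Delta_0\ne0$, then $E=0$. The argument for $\Psi$ uses $k=2,\dots,D+1$. ∎

### 4.2. Rigidity of Level Sets

Put $F_{B,\beta}=P-\beta R$. This form defines the level set $\{\Phi_B=\beta\}$.

Restrict all forms to the first three coordinates, so that the $M_i$ and $N_i$ define conics in $\mathbb{CP}^2$. When $p=0$, the $N_i$ coincide and are counted once. Call $B$ *transversal* if it is separated, any two of these conics meet transversally, and no three share a point.

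**Lemma 5.** *A generic $B$ is transversal.*

*Proof.* Each kind of failure is Zariski-closed, so one example suffices. Take diagonal $B_i$, with first three entries $\delta_i\in\mathbb R^3$. In the coordinates $(s_1^2,s_2^2,s_3^2)$, the conics become lines whose coefficient vectors are the entrywise powers $\delta_i^p$ and $\delta_i^{p+1}$.

For generic $\delta_i$, any three among these vectors and the three coordinate vectors are linearly independent. This is immediate unless the triple contains both $\delta_i$ and $\delta_i^2$. In that case it holds because the components of $\delta_i\times\delta_i^2$ are linearly independent polynomials.

So no three of the lines are concurrent, and no two meet on a coordinate line. Away from the coordinate lines, squaring the coordinates is a local isomorphism, which gives transversality. ∎

**Lemma 6.** *If $B$ is transversal, then $F_{B,\beta}$ is irreducible for all but finitely many $\beta$.*

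*Proof.* It suffices to show that the restriction $F$ to the plane has nonzero differential at each of its zeros in $\mathbb{CP}^2$. Indeed, two factors would have a common zero, and the differential would vanish there.

Where $R\ne0$, this holds unless $\beta$ is one of the finitely many critical values of the restricted $\Phi_B$. At a zero of $F$ with $M_i=0$, either $N_i=0$ or $M_j=0$ for exactly one $j\ne i$. In these two cases, respectively,

$$dF=\prod_{j\ne i}M_j\cdot\Big(dN_i+\Big(\sum_{j\ne i}\frac{N_j}{M_j}-\beta\Big)dM_i\Big),\qquad 
dF=\prod_{l\ne i,j}M_l\cdot(N_i\,dM_j+N_j\,dM_i).$$

Both are nonzero by transversality. ∎

**Lemma 7.** *If $B$ is transversal, then for all but finitely many $\beta$ the linear map*

$$(E,c)\in\mathcal E\times\mathbb R\ \longmapsto\ \dot F_{B,\beta}[E]-cF_{B,\beta}\tag{8}$$

*is injective.*

*Proof.* Write (8) as $L_P-\beta L_R$, where $L_G(E,c)=\dot G[E]-cG$. Suppose that injectivity fails for infinitely many $\beta$. Then the maximal minors of $tL_P-L_R$ vanish identically in $t$. Hence there is a polynomial kernel vector $\sum_lt^l(E^l,c^l)$ with $(E^0,c^0)\ne0$. Comparing coefficients gives

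$$L_R(E^0,c^0)=0,\qquad L_R(E^1,c^1)=L_P(E^0,c^0),\qquad L_R(E^2,c^2)=L_P(E^1,c^1).\tag{9}$$

The first equation says that $\sum_i\dot M_i[E^0]/M_i=c^0$. So $M_i\mid\dot M_i[E^0]$, and (7) gives $E_i^0=a_iB_i$.

Divide the second equation by $R$ and use the first. This yields

$$\sum_i\frac{\dot M_i[E^1]}{M_i}-c^1=\dot\Phi_B[E^0]=-\sum_i\frac{a_iN_i}{M_i},$$

and therefore

$$M_i\mid\dot M_i[E^1]+a_iN_i.\tag{10}$$

Evaluate the third equation at a common point of the conics $M_i$ and $M_j$, where $i\ne j$. At that point $R$, $\dot R[E^2]$ and $P$ all vanish. Using (10), we obtain

$$0=\dot P[E^1]=\big(N_i\dot M_j[E^1]+N_j\dot M_i[E^1]\big)\prod_{l\ne i,j}M_l=-(a_i+a_j)N_iN_j\prod_{l\ne i,j}M_l .$$

By transversality, $a_i+a_j=0$ for all $i\ne j$. If $m\ge3$, every $a_i$ is zero. If $m=2$, the same conclusion follows from $\pi_1a_1B_1+\pi_2a_2B_2=0$ and separation. Thus $E^0=0$ and $c^0=0$, a contradiction. ∎

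Call $(B,\beta)$ *rigid* if $B$ is separated, $F_{B,\beta}$ is irreducible and (8) is injective. By Lemmas 5-7, rigidity is generic.

### 4.3. Main Results

**Theorem 1.** *Under exact consensus, the following hold for either BB rule.*

(i) *Let $K<D$. For a generic instance, a $(D-K)$-dimensional manifold of Hessian tuples produces the same record $\mathcal R_K$.*

(ii) *There is a nonempty open set of instances, each of which shares $\mathcal R_D$ with an instance whose Hessians are not obtained from its own by a permutation in $\mathfrak S_\pi$.*

(iii) *Let $(Q,h)$ be generic. An arbitrary instance $(Q',h')$ has the same record $\mathcal R_{D+1}$ if and only if, for some $\tau\in\mathfrak S_\pi$,*

$$Q_i'=Q_{\tau(i)}\ \text{ for all } i,\qquad\sum_ih_i'=\sum_ih_i,\qquad\sum_iw_ih_i'=\sum_iw_ih_i.\tag{11}$$

*In that case the records of all lengths coincide.*

*Proof.* **(i)** By Lemma 4, $\Gamma_D$ is a local diffeomorphism at a generic point. Keep $S,u_1,u_2,\beta_1,\dots,\beta_K$ fixed and vary the other $D-K$ coordinates. By (4), the same $h$ serves for all the resulting tuples.

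**(ii)** Number the agents so that $\pi_1\ne\pi_2$. Choose the $c_i$ of Lemma 2 with $\pi_1c_1^2\ne\pi_2c_2^2$, and put

$$t=\frac{\pi_1c_1+\pi_2c_2}{1/c_1+1/c_2},\qquad c_i'=\frac{t}{\pi_ic_i}\quad(i=1,2).$$

Replacing $(c_1,c_2)$ by $(c_1',c_2')$ preserves both $\pi_1c_1+\pi_2c_2$ and $1/c_1+1/c_2$. Take $B=(c_1C,c_2C,B_3,\dots,B_m)$ from Lemma 2, and let $B'=(c_1'C,c_2'C,B_3,\dots,B_m)$. These tuples have the same $S$ and the same $\Phi$, so both are non-resonant. By Lemma 1(a), $\Phi$ is not constant.

The tuple $B'$ is not a permutation of $B$. Indeed, $(c_1',c_2')=(c_1,c_2)$ would give $\pi_1c_1^2=\pi_2c_2^2$, and $(c_1',c_2')=(c_2,c_1)$ would give $\pi_1=\pi_2$.

Next,

$$\dot\Phi_B[E]=\dot\varphi_C\big[E_1/c_1^2+E_2/c_2^2\big]+\sum_{j\ge3}\dot\varphi_{B_j}[E_j].$$

If this vanishes for some $E\in\mathcal E$, Lemma 1(b) gives $E_j=0$ for $j\ge3$ and $E_1/c_1^2+E_2/c_2^2=0$. Together with $\pi_1E_1+\pi_2E_2=0$, this forces $E=0$. The same holds at $B'$, because $\pi_1(c_1')^2\ne\pi_2(c_2')^2$.

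By Lemma 3, some $(u_1,u_2)$ makes $\Delta_0$ nonzero at both $B$ and $B'$. Then $\Gamma_D$ is a local diffeomorphism at two points with the same image. Every instance sufficiently near the first therefore shares $\mathcal R_D$ with one near the second.

**(iii)** If (11) holds, the two instances have the same $S$, $\Phi$, $u_1$ and $u_2$. By (5), all their records agree.

For the converse, write $\xi=(B,\beta,v)$ for $(B,\beta_1,u_2)$. Call $B'\in\mathcal P$ a *candidate* for $\xi$ if $\Psi(B',\beta,v)=\Psi(\xi)$. Call a candidate *false* if it is not a permutation of $B$. The idea is that the step-sizes $\beta_2,\dots,\beta_{D+1}$ leave finitely many candidates, and the first step-size eliminates the false ones.

*Step 1: almost every $\xi$ has finitely many candidates $B'$, and each $(B',\beta)$ is rigid.*

The map $\Psi$ is smooth on the open set where $u_2,\dots,u_{D+1}\ne0$. Let $Z$ be the subset on which $\Delta_1=0$ or $(B,\beta)$ is not rigid. The set $Z$ is null, and hence so is $\Psi(Z)$. Since $\Psi$ is a local diffeomorphism off $Z$, the set $\Psi^{-1}(\Psi(Z))$ is also null. For $\xi$ outside it, the whole fibre through $\xi$ avoids $Z$. That fibre is discrete and semialgebraic, hence finite.

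*Step 2: for almost every $\xi$, no false candidate has $F_{B',\beta}$ proportional to $F_{B,\beta}$.*

Fix a rigid $(B,\beta)$. Let $\mathcal L$ be the set of $B'$ such that $(B',\beta)$ is rigid, $S(B')=S(B)$, and $cF_{B',\beta}=F_{B,\beta}$ for some $c\ne0$. By the injectivity of (8), the map $(B',c)\mapsto(S(B'),cF_{B',\beta})$ is an immersion at each such pair. These pairs are therefore isolated, and $\mathcal L$ is countable.

The set $\mathcal L$ does not depend on $v$. If $B'\in\mathcal L$ is not a permutation of $B$, Lemma 1(c) gives $\Phi_{B'}(v)\ne\Phi_B(v)$ for almost every $v$. But a candidate satisfies $\Phi_{B'}(v)=\beta_2=\Phi_B(v)$. Step 1 and Fubini's theorem now give the assertion.

*Step 3: the first step-size eliminates the false candidates.*

Call $\xi$ *good* if the conclusions of Steps 1 and 2 hold. The good points form a semialgebraic set of full measure in a space of dimension $mq+1+n$.

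For good $\xi$ and a false candidate $B'$, the forms $F_{B,\beta}$ and $F_{B',\beta}$ are irreducible and not proportional. Their common zeros have dimension at most $n-2$. Hence the semialgebraic set

$$\{(\xi,u):\ \xi\text{ is good, and }F_{B,\beta}(u)=F_{B',\beta}(u)=0\text{ for some false candidate }B'\}$$

has dimension at most $mq+2n-1$. Its projection to the variables $(B,u,v)$, whose space has dimension $mq+2n$, is null.

The map $(B,u,v)\mapsto(B,\Phi_B(u),v)$ is a submersion almost everywhere. So a generic $(B,u_1,u_2)$ gives a good $\xi$ and lies outside that projection. It also satisfies (6). By Lemma 4, its vectors $z_1,\dots,z_{D+1}$ are nonzero and span $\mathbb R^n$.

Let $(B',h')$ have the same record $\mathcal R_{D+1}$, and hence the same $\Gamma_{D+1}$. Then $B'$ is a candidate, and

$$F_{B,\beta_1}(u_1)=F_{B',\beta_1}(u_1)=0.$$

So $B'$ is not false, which means that $B_i'=B_{\tau(i)}$ for a permutation $\tau$. Condition (6) gives $\tau\in\mathfrak S_\pi$, and thus $Q_i'=Q_{\tau(i)}$. The two sums in (11) follow from (4). ∎

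**Remark 4.** Imbalance enters three times. It names the owners through (6), and it creates the ambiguity in (ii). With equal initial step-sizes, it also makes $u_1$ independent of $u_2$, because ADBB takes its initial step before the Perron correction. Step 3 relies on this independence.

**Theorem 2.** *Let $B$ be separated and non-resonant, and let (6) hold. Then, for generic $h$, Algorithm 1 returns $Q$ up to $\mathfrak S_\pi$. The same conclusion holds for a generic instance.*

*Proof.* Since $\Phi_B$ is not constant, a property generic in $(\beta_1,u_2)$ is generic in $h$. By Lemma 3 and its proof, $z_1,\dots,z_{2d}$ are generically nonzero and $z_1,\dots,z_n$ are independent. Step 1 therefore succeeds.

By Lemma 1(a), the kernel of $(\tilde P,\tilde R)\mapsto\tilde PR-P\tilde R$ is spanned by $(P,R)$. Its image is thus a space of forms of dimension $2d-1$. The equations in Step 2 say that $\tilde PR-P\tilde R$ vanishes at $u_2,\dots,u_{2d}$. By Lemma 3, this generically forces it to be zero. So $(\tilde P,\tilde R)$ is a multiple of $(P,R)$.

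Step 3 then finds each $B_i$ up to scale. Lemma 1(b) shows that Step 4 finds the scales, and (6) settles Step 5.

This argument uses only separation, (6), the non-vanishing of the $z_k$, and the ranks of the systems in Steps 1 and 2. These are Zariski-open conditions on $(B,h)$. Each holds somewhere, by Lemma 2, Remark 3 and the argument above, so all hold generically. ∎

We now return to the actual algorithm, with $W=A^H$. Let $(\hat x_k,\hat z_k)_{k=1}^{D+2}$ be the iterates of any one agent, each observed with error at most $\eta$. Put $\hat x_0=x_0$ and $\hat s_k=\hat x_k-\hat x_{k-1}$, and define

$$J(B')=\sum_{k=1}^{D+1}\Big(\|\hat s_{k+1}+\Phi_{B'}(\hat s_k)\hat z_k\|+\|\hat z_{k+1}-\hat z_k-S(B')\hat s_{k+1}\|\Big).$$

**Theorem 3.** *Fix a generic instance and a compact set $\mathcal C\subset\mathcal P$ containing $B$. There is a constant $C_0$ such that, whenever $\sigma^H+\eta$ is sufficiently small, every minimizer $\hat B$ of $J$ on $\mathcal C$ satisfies*

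$$\min_{\tau\in\mathfrak S_\pi}\max_i\|\hat B_i-B_{\tau(i)}\|_2\le C_0(\sigma^H+\eta).\tag{12}$$

*Proof.* Let $J_0$ be the function $J$ formed from the exact-consensus record, and let $\delta(\hat B)$ denote the left side of (12).

If $J_0(B')=0$, then $(B',h)$ reproduces $\mathcal R_{D+1}$. By Theorem 1(iii), the zeros of $J_0$ are exactly the $\mathfrak S_\pi$-permutations of $B$.

The vector of residuals in $J_0$ has injective differential at $B$. Indeed, a kernel vector $E$ satisfies $S(E)=0$ and $\dot\Phi_B[E](u_k)=0$ for $k\le D$, while $\Delta_0\ne0$. By symmetry, the same holds at the other zeros. Compactness then gives $J_0\ge c\,\delta$ on $\mathcal C$ for some $c>0$.

The first $D+2$ iterates of (2) are smooth functions of $W$ near $1_m\pi^\top$, because no denominator vanishes there. The observed iterates are therefore within $O(\sigma^H+\eta)$ of the exact record. Hence $|J-J_0|\le C_1(\sigma^H+\eta)$ on $\mathcal C$ for some $C_1$, and

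$$c\,\delta(\hat B)\le J_0(\hat B)\le J(B)+C_1(\sigma^H+\eta)\le2C_1(\sigma^H+\eta).\qquad∎$$

**Remark 5.** Under exact consensus, the disclosure disappears if curvatures are mixed before they are inverted. With $s=x_k-x_{k-1}$, let agent $i$ mix the scalar $s^\top Q_is/(\pi_i\|s\|^2)$ and use the reciprocal of the result as its step-size. This is the centralized long BB step for $\sum_if_i$, which converges by [2]. Its record depends only on $S$, $u_1$ and $u_2$. Computing a global BB step by consensus appears earlier in [20].

## 5. Worked Examples

### Case Study 1

Let $m=2$, $n=3$, $\pi=(1/3,2/3)$ and $p=0$, so that $D=6$. Let $r_k$ and $\bar r_k$ be the Rayleigh quotients of $Q_1$ and $S$ at $u_k$. Then

$$6\beta_k=\frac1{r_k}+\frac2{\bar r_k-r_k}.$$

Each iteration leaves at most two values of $r_k$. Six iterations therefore generically leave at most $2^6$ matrices $Q_1$. By Theorem 1, the seventh selects the true one. The two sums in (11) then give $h_1$ and $h_2$, so both costs are disclosed up to constants.

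Genericity cannot be dropped. For any $C\succ0$, the pairs $(Q_1,Q_2)=(2C,4C)$ and $(3C,3C)$ have the same sum, and $\frac12+\frac24=\frac13+\frac23$. With the same $h$, their records agree forever.

### Case Study 2

Consider ridge regression in which agent $i$ holds a single sample $(a_i,b_i)\in\mathbb R^n\times\mathbb R$:

$$f_i(x)=\tfrac12(a_i^\top x-b_i)^2+\tfrac\nu2\|x\|^2,\qquad\nu>0 .$$

Let $x_0=0$ and $m\ge2n$. Let the initial step-sizes be equal and the $\pi_i$ distinct. The Hessians $Q_i=\nu I+a_ia_i^\top$ are not generic in $\mathcal P$, but Algorithm 1 still succeeds for generic samples.

To see this, put $a_i=t_ie_{\iota(i)}$ with distinct $t_i>0$, using each coordinate axis at least twice.

- The tuple $B$ is separated.
- The map $b\mapsto(u_1,u_2)$ is onto, because $h_i=-b_ia_i$ and the $w_i$ are distinct.
- The product $\lambda_1\Phi_B(e_1)$ depends only on the $t_i$ with $\iota(i)=1$, and it tends to infinity with them. The other $t_i$ move $\lambda_2,\dots,\lambda_n$ freely. So $B$ can be made non-resonant.

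Moreover, no inequality in (6) fails identically on this family, since the difference of its two sides contains some $a_ja_j^\top$ with a nonzero coefficient. Each open condition in the proof of Theorem 2 thus holds somewhere on the family, and all of them hold generically.

The trajectory therefore discloses every feature vector $a_i$ up to sign, together with its owner. If $m=2n$, the map $b\mapsto(u_1,u_2)$ is generically bijective, and each sample $(a_i,b_i)$ is disclosed up to a common sign.

## 6. Conclusions and future work

Local BB step-sizes disclose the local Hessians even when aggregation is ideal, and distinct Perron weights disclose their owners. For generic quadratic costs, the exact threshold is $(m-1)n(n+1)/2+1$ iterations. Adding agents delays the disclosure only linearly, and adding consensus rounds does not prevent it.

These results concern the information carried by the iterates. The constant in Theorem 3 depends on the instance and may be very large, and a floating-point run may stop before the threshold is reached. It remains open to bound the required precision, to find an efficient algorithm at the optimal record length, and to treat non-quadratic losses.
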